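# The minimax rate, up to logarithms, of mutual information estimation for bounded copulas with a Sobolev probit density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the `fastMI` estimator of mutual information ($MI$) combines a Fourier condition on the density of the normal scores with two-sided bounds on the copula density. We determine what accuracy such assumptions allow. Fix a dimension $d\ge2$ and bounds $0<a<1<b$ on the copula density. Let the density of the normal scores range over a Sobolev ball of order $r$ that contains the standard normal density in its interior. For $r<d$, the minimax root mean squared error equals, up to powers of $\ln n$,
$$
n^{-r/(r+d)}\exp\big(-\kappa\sqrt{\ln n}\big),\qquad \kappa=\frac{2}{r+d}\Big(rd\,\ln\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Big)^{1/2}.
$$
For $r\ge d$ it is of order $n^{-1/2}$. The lower bound holds even when the margins are known. The upper bound is attained by a rank statistic that uses $r$, $a$ and $b$, and that estimates each Chebyshev component of $x\ln x$ at its own bandwidth.

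## 1. Introduction

Mutual information measures dependence of any form between two random vectors, and it is determined by their copula alone. The `fastMI` estimator of Purkayastha and Song [1] exploits this. It converts ranks to normal scores as in [2], estimates their density by the Fourier method of [3], and averages a log density ratio over the sample.

The consistency theorem of [1] makes two assumptions on the distribution. The density $g$ of the normal scores is square integrable with an integrable characteristic function, and the copula densities are bounded away from zero and infinity. No rate is given. We ask what rate any estimator can reach when the first assumption is quantified by placing $g$ in a Sobolev ball of order $r$.

Three lines of earlier work bear on this question. The first treats Hölder densities bounded away from zero on a cube, where the benchmark rate is $n^{-\min\{1/2,\,4r/(4r+d)\}}$ [4, 5]. The second obtains the rate $n^{-1/2}$ by controlling derivatives relative to the density [6], or by imposing a Fourier condition on the log density ratio [7]. The third assumes no lower bound on the density. For that setting Han, Jiao, Weissman and Wu [8], the work closest to ours, found the entropy estimation rate $(n\ln n)^{-r/(r+d)}+n^{-1/2}$ over Lipschitz balls of order $r\le2$. Light tails change it by logarithmic factors.

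The setting of [1] fits none of these. The density $g$ is not bounded below, and its derivatives are not controlled relative to $g$. On the other hand, the lower bound of [8] uses densities whose local values vary by unbounded factors, which a bounded copula forbids.

We show that the answer differs from all three. The exponent is $r/(r+d)$, so root-$n$ estimation requires $r\ge d$ rather than $r\ge d/4$. The bounds on the copula contribute a further factor $\exp(-\kappa\sqrt{\ln n})$, which is smaller than every power of $1/\ln n$, and we find $\kappa$ exactly. We know of no earlier entropy or $MI$ problem whose minimax rate has this form.

Several of our tools are established. Moment matching and unbiased estimation of polynomials go back to [9, 10], and were applied to entropy in [8, 11, 12]. Lower bounds based on the absence of large collisions, with subpolynomial factors of a similar kind, appear in property testing [13, 14]. Different resolutions for terms of different order are used in [5, 15], and extrapolation across bandwidths in [16]. The new ingredient is a pairing of polynomial degree with bandwidth under which the two bounds meet with the same $\kappa$.

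Section 2 sets up the problem and Section 3 defines the estimator. Section 4 states the results and Section 5 discusses their limits. The proofs are in Section 6.

## 2. Methods

We observe $n$ independent copies of $(\boldsymbol X,\boldsymbol Y)\in\mathbb R^p\times\mathbb R^q$, where $p,q\ge1$ and $d=p+q$. All univariate margins are continuous.

### 2.1. Mutual information as a copula functional

Let $\boldsymbol U=(\boldsymbol U_X,\boldsymbol U_Y)$ be the vector of marginal probability integral transforms. Write $c$, $c_X$ and $c_Y$ for the densities of $\boldsymbol U$, $\boldsymbol U_X$ and $\boldsymbol U_Y$. With $F(x)=x\ln x$,
$$
MI=H(c)-H(c_X)-H(c_Y),\qquad H(c)=\int F\{c(\boldsymbol u)\}\,d\boldsymbol u. \tag{1}
$$

### 2.2. Smoothness in the probit scale

Let $\Phi$ be the standard normal distribution function and $\gamma_d$ the standard normal density on $\mathbb R^d$. The normal scores have density
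$$
g(\boldsymbol z)=c\{\Phi(z_1),\dots,\Phi(z_d)\}\,\gamma_d(\boldsymbol z).
$$
If $\phi$ is its characteristic function, put $\|g\|_{H^r}^2=\int(1+|\boldsymbol t|^2)^r|\phi(\boldsymbol t)|^2d\boldsymbol t$. Throughout we fix
$$
r>0,\qquad 0<a<1<b,\qquad L>\|\gamma_d\|_{H^r}, \tag{2}
$$
and let $\mathcal C$ be the class of copula densities with $a\le c\le b$ and $\|g\|_{H^r}\le L$. When $r>d/2$, the Cauchy–Schwarz inequality shows that $\phi$ is integrable, as assumed in [1].

### 2.3. The Chebyshev expansion of the integrand

Set
$$
\rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \kappa=\frac{2\sqrt{rd\ln\rho}}{r+d},\qquad \varepsilon_n=n^{-r/(r+d)}e^{-\kappa\sqrt{\ln n}}.
$$
Parametrize $[a,b]$ by
$$
x(\vartheta)=\tfrac{a+b}2+\tfrac{b-a}2\cos\vartheta=\sigma|1+e^{i\vartheta}/\rho|^2,\qquad \sigma=\tfrac14(\sqrt a+\sqrt b)^2 .
$$
Then $\ln x=\ln\sigma-2\sum_{k\ge1}(-\rho)^{-k}k^{-1}\cos k\vartheta$. Multiplying by $x$ gives $F=\sum_{m\ge0}G_m$, where $G_m(x)=f_m\cos m\vartheta$ is a polynomial in $x$ of degree at most $m$, and
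$$
f_m=2\sigma(-\rho)^{-m}\Big\{\frac1{m(m-1)}-\frac{\rho^{-2}}{m(m+1)}\Big\},\qquad m\ge2. \tag{3}
$$

## 3. Estimation with one bandwidth for each degree

### 3.1. Formulation

We first estimate $H(c)$. If $r>d$, replace $r$ by $d$, which only enlarges $\mathcal C$.

Split off three independent samples. The first has size $n_1=\lfloor n/6\rfloor$, and the other two have independent Poisson sizes with mean $n_1$. If the data run out, which has exponentially small probability, return $0$. Since $\varepsilon_{n_1}$ and $\varepsilon_n$ have the same order, we write $n$ for $n_1$ here and in Section 6.2. Let
$$
\delta=(\ln n)^A\varepsilon_n,\qquad \delta_m=\rho^m\delta,\qquad \tau=3/(4d),
$$
where $A$ is a large constant depending on $(d,r,a,b)$.

Partition $(0,1)$ into the intervals $[2^{-k},2^{-k+1}]$, $k\ge2$, and their reflections about $1/2$. Products of $d$ such intervals are called *boxes*. For a box with sides $w_1,\dots,w_d$ and volume $w$, and for each $m\ge0$ with $\delta_m\le w$, set
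$$
T=\lceil\delta_m^{-1/r}\rceil,\qquad N=\lceil(w/\delta_m)^{\tau}\rceil. \tag{4}
$$
For $i=1,\dots,2d$, cut the box into $(iNT)^d$ congruent cells. To transfer these nominal cells to the data, replace each cut point $v$ by the $\lceil nv\rceil$th order statistic of the relevant coordinate in the first sample.

### 3.2. The estimator

For a cell $Q$, count the observations of the second sample whose $l$th coordinate lies in the $l$th side of $Q$, and divide by $n$. Let $\hat\mu_Q$ be the product of these $d$ ratios. Let $K_Q$ be the number of observations of the third sample in $Q$. For a polynomial $G(x)=\sum_k\xi_kx^k$, define
$$
\hat S_i(G)=\sum_Q\hat\mu_Q\sum_k\xi_k\,\frac{K_Q(K_Q-1)\cdots(K_Q-k+1)}{(n\hat\mu_Q)^k},
$$
where the outer sum runs over the cells of the $i$th grid with $\hat\mu_Q>0$.

Let $\alpha_1,\dots,\alpha_{2d}$ solve the Vandermonde system $\sum_i\alpha_i=1$ and $\sum_i\alpha_ii^{-k}=0$ for $1\le k<2d$. The estimator $\hat H$ is
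$$
\sum_{\text{boxes}}\ \sum_{m:\,\delta_m\le w}\ \sum_{i=1}^{2d}\alpha_i\,\hat S_i(G_m), \tag{5}
$$
truncated to $[0,\ln b]$.

Define $\hat H_X$ in the same way in dimension $p$, with $r$ replaced by $r_X=\min\{p,\,r(p+\frac12)/d\}$. If $p=1$, put $\hat H_X=0$. Define $\hat H_Y$ likewise, and let $\widehat{MI}=\hat H-\hat H_X-\hat H_Y$.

*Remark 1:* Only comparisons within a coordinate are used, so $\widehat{MI}$ depends on the data through their ranks. Averaging over the Poisson sizes removes the randomization and does not increase the risk.

*Remark 2:* The term of degree $m$ relies on cells holding $m$ observations, which are rare when the cells are small. That term has size about $\rho^{-m}$, so it tolerates coarser cells. Equation (4) uses all of this tolerance.

## 4. Theoretical guarantees

The parameters in Equation (2) and the dimension are fixed. The constants $c_0,C>0$ depend only on them.

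### 4.1. The minimax rate

**Theorem 1.** *For all large $n$, every estimator $M_n$, even one that knows the margins, satisfies*
$$
\sup_{c\in\mathcal C}\{\mathbb E(M_n-MI)^2\}^{1/2}\ge c_0n^{-1/2}+(\ln n)^{-C}\varepsilon_n .
$$
*Moreover, for every sequence $(M_n)$ there is a single $c\in\mathcal C$, infinitely differentiable on $(0,1)^d$, such that $\mathbb P\{|M_n-MI|\ge(\ln n)^{-C}\varepsilon_n\}\ge1/4$ for infinitely many $n$.*

The proof is given in Section 6.1. The next theorem, proved in Section 6.2, shows that ranks suffice to attain this bound.

**Theorem 2.** *For all large $n$ and all continuous margins,*
$$
\sup_{c\in\mathcal C}\{\mathbb E(\widehat{MI}-MI)^2\}^{1/2}\le Cn^{-1/2}+(\ln n)^{C}\varepsilon_n .
$$

Thus root-$n$ estimation over $\mathcal C$ is possible if and only if $r\ge d$. The endpoint is included because $e^{-\kappa\sqrt{\ln n}}$ absorbs every power of $\ln n$.

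The gain $e^{-\kappa\sqrt{\ln n}}$ depends on the copula density being bounded away from zero. If $a=0$, Theorem 1 holds with $\kappa=0$, as shown at the end of Section 6.1.

### 4.2. Plug-in estimators

The leave-one-out form of the plug-in principle misses this gain, whichever bona fide density estimator is used.

**Theorem 3.** *Suppose that the margins, $c_X$ and $c_Y$ are known. Let $\hat c_{-j}$ be any probability density on $[0,1]^d$ computed without the $j$th observation, and let*
$$
M_n=\frac1n\sum_{j=1}^n\ln\frac{\hat c_{-j}(\boldsymbol U_j)}{c_X(\boldsymbol U_{Xj})\,c_Y(\boldsymbol U_{Yj})}.
$$
*Then $\sup_{c\in\mathcal C}(MI-\mathbb EM_n)\ge(\ln n)^{-C}n^{-r/(r+d)}$ for all large $n$.*

The proof is given in Section 6.3. For $r<d$, such estimators therefore exceed the minimax risk by more than any power of $\ln n$.

## 5. Concluding Remarks

The probit transformation removes the boundary of the cube, but smoothness in the probit scale says little about the copula near that boundary. The least favourable copulas oscillate in a corner of probability about $n^{-r/(r+d)}e^{-\kappa\sqrt{\ln n}/2}$. They can be told apart only through cells that hold of order $\sqrt{\ln n}$ observations.

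The powers of $\ln n$ in Theorems 1 and 2 do not match. Our estimator needs $r$, $a$ and $b$, and we make no claim about its behaviour at practical sample sizes. Theorem 1 applies to `fastMI`, but Theorem 3 does not, because `fastMI` evaluates its density estimates at the observations used to fit them. The exact rate of `fastMI` is not determined here.

## 6. Technical details

Below, $n$ is large, and $\ell$ denotes a fixed power of $\ln n$ that may change from line to line. Put
$$
w_*=n^{-r/(r+d)},\qquad \beta=1+d/r,\qquad \Lambda=\ln(nw_*).
$$
Direct substitution gives
$$
nw_*^\beta=1,\qquad w_*^{-d/r}=e^\Lambda,\qquad \frac{\beta\kappa^2\ln n}{4\ln\rho}=\Lambda. \tag{6}
$$

We use three standard facts about Chebyshev series [17]. The Bernstein ellipse of parameter $R>1$ is $\{x(\vartheta):|\operatorname{Im}\vartheta|<\ln R\}$.

- A function that is analytic and bounded by $M$ in this ellipse has $m$th Chebyshev coefficient at most $2MR^{-m}$ in modulus.
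- By Rodrigues' formula, the $m$th coefficient of a smooth function is the integral of its $m$th derivative against a positive weight.
- The $k$th derivative of the $m$th Chebyshev polynomial is at most $m^{2k}$ in modulus on $[-1,1]$.

**Lemma 1.** *Let $1/n\le w_1,\dots,w_d\le1/4$, $w=\prod_lw_l$ and $z_l(x)=\Phi^{-1}(w_lx)$. For $\boldsymbol x\in[1/2,3]^d$ put*
$$
(\mathcal Uf)(\boldsymbol x)=f\{z_1(x_1),\dots,z_d(x_d)\}\prod_lz_l'(x_l).
$$
*Then $\mathcal Ug(\boldsymbol x)=w\,c(w_1x_1,\dots,w_dx_d)$. For each fixed integer $k\ge0$ we have $\|\mathcal Uf\|_{H^k}\le\ell\|f\|_{H^k}$. If $f$ is supported in the image of $[1,2]^d$, then also $\|f\|_{H^k}\le\ell\|\mathcal Uf\|_{H^k}$.*

*Proof.* The identity follows from $z_l'=w_l/\gamma_1(z_l)$. We have $|z_l|\le C\sqrt{\ln n}$, and Mills' inequalities give $c_0/\sqrt{\ln n}\le z_l'\le C$. Since $z_l''=z_l(z_l')^2$, every derivative of fixed order of $z_l$, and of its inverse, is at most $\ell$. The chain rule gives both bounds. ∎

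### 6.1. Proof of Theorem 1: The lower bound

**A family of copulas.** Fix a small $\eta>0$. Choose a smooth function $\psi_0$, compactly supported in $(0,1)$, such that $\int\psi_0=0$, $-\eta\le\psi_0\le1$, and $\psi_0=1$ on some interval. Let $\psi(\boldsymbol x)=\prod_l\psi_0(x_l)$, so that $-\eta\le\psi\le1$.

Let $1/n\le w\le w_*$. Cut the cube $[w^{1/d},2w^{1/d}]^d$ into $T^d$ congruent cells, and let $\psi_Q$ be $\psi$ rescaled to the cell $Q$. For $V_Q\in[a,b]$ define
$$
c_V=1+\sum_Q(V_Q-1)\psi_Q. \tag{7}
$$
If $\eta(b-a)\le\min(1-a,b-1)$, then $a\le c_V\le b$. Integrating out any one coordinate gives $1$. Hence $c_V$ is a copula density with $c_X=c_Y=1$, and
$$
MI=\frac w{T^d}\sum_Q\Gamma(V_Q),\qquad \Gamma(v)=\int_{[0,1]^d} F\{1+(v-1)\psi\}. \tag{8}
$$

Let $g_V$ be the corresponding probit density. Lemma 1 gives $\|g_V-\gamma_d\|_{H^k}\le\ell wT^k$ for $k=0$ and $k=\lceil r\rceil$. By Hölder's inequality in the frequency domain, $\|g_V-\gamma_d\|_{H^r}\le(\ln n)^{C_1}wT^r$.

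Take $T=\lfloor\{(\ln n)^{C_1+1}w\}^{-1/r}\rfloor$. Then $\|g_V-\gamma_d\|_{H^r}\le1/\ln n$, so $c_V\in\mathcal C$. Under every $c_V$, the expected number of observations in a cell is
$$
\lambda=nw/T^d\le(\ln n)^{C_2}(w/w_*)^\beta. \tag{9}
$$

**Two priors.** Choose
$$
m=\Big\lceil\frac{\kappa\sqrt{\ln n}}{2\ln\rho}\Big\rceil,\qquad w=w_*\rho^{-m}(\ln n)^{-C_2-1}.
$$
Under the prior $\pi_\pm$, the $V_Q$ are independent copies of $x(\vartheta)$, where $\vartheta$ has density $(1\pm\cos m\vartheta)/\pi$ on $[0,\pi]$. For a continuous function of $V_Q$, the difference of the two prior means is its $m$th Chebyshev coefficient. In particular, it vanishes for polynomials of degree below $m$.

The likelihood $\prod_jc_V(\boldsymbol U_j)$ is a polynomial in each $V_Q$, of degree at most the number of observations in $Q$. The two mixture densities therefore coincide on the event that every cell holds fewer than $m$ observations.

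By Equations (6) and (9),
$$
\lambda\le\rho^{-\beta m}/\ln n,\qquad \beta m^2\ln\rho\ge\Lambda,\qquad T^d\le w^{-d/r}\le e^{\Lambda+C\sqrt{\ln n}}.
$$
So the total variation distance between the mixtures is at most
$$
T^d\lambda^m\le\exp(C\sqrt{\ln n}-m\ln\ln n)\longrightarrow0. \tag{10}
$$

**Separation.** Let $f_m(t)$ be the $m$th Chebyshev coefficient of $v\mapsto F\{1+t(v-1)\}$ on $[a,b]$. The $m$th coefficient of $\Gamma$ is $\int f_m(\psi)$. There are three cases.

- For $t=1$, Equation (3) gives $(-1)^mf_m(1)\ge c_0\rho^{-m}/m^2$.
- For $0\le t<1$, the $m$th derivative is $(-t)^m(m-2)!\,\{1+t(v-1)\}^{1-m}$. Hence $(-1)^mf_m(t)\ge0$.
- For $-\eta\le t<0$ and $\eta$ small, the function is analytic and uniformly bounded in the Bernstein ellipse of parameter $2\rho$. Hence $|f_m(t)|\le C(2\rho)^{-m}$.

Since $\psi=1$ on a set of positive measure, the prior means of $MI$ differ by
$$
\Delta\ge c_0w\rho^{-m}/m^2\ge w_*\rho^{-2m}/\ell\ge\varepsilon_n/\ell .
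$$
By Equation (8), the prior standard deviation of $MI$ is $O(wT^{-d/2})$. This is $o(\Delta)$, because $T$ grows as a power of $n$ while $\rho^m=n^{o(1)}$.

Consider the test that selects the prior mean nearer to $M_n$. It is correct whenever $MI$ is within $\Delta/4$ of its prior mean and $|M_n-MI|<\Delta/4$. Equation (10) therefore implies that, under the prior $(\pi_++\pi_-)/2$,
$$
\mathbb P(|M_n-MI|\ge\Delta/4)\ge1/2-o(1), \tag{11}
$$
uniformly over estimators. This gives the term $\varepsilon_n/\ell$.

For the term $n^{-1/2}$, use the copulas $1+v\psi$ with $v=v_0$ and $v=v_0+n^{-1/2}$, where $v_0>0$ is small and fixed. Both lie in $\mathcal C$, and their $n$-fold products have bounded Kullback–Leibler divergence. The map $v\mapsto H(1+v\psi)$ is strictly convex with minimum at $0$, so its two values differ by at least $c_0n^{-1/2}$. Le Cam's two-point inequality applies.

**A single copula.** Choose sample sizes $n_k$ so large and sparse that the corresponding cubes are disjoint and $\sum_k1/\ln n_k<L-\|\gamma_d\|_{H^r}$. Add the perturbations in Equation (7) for all $n_k$, drawn independently from their priors. The resulting density lies in $\mathcal C$. It is smooth on $(0,1)^d$, since the cubes accumulate only at the origin.

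Conditionally on all perturbations but the $k$th, the proof of Equation (11) applies unchanged at $n_k$. By the reverse Fatou lemma, some realization has an error probability whose upper limit along $n_k$ is at least $1/2$. ∎

If $a=0$, then $\rho=1$ and Equation (3) gives $(-1)^mf_m\ge c_0m^{-3}$. The same proof with $m=\lceil\ln n\rceil$ still has $T^d\lambda^m\to0$, and it yields $\Delta\ge w_*/\ell$.

### 6.2. Proof of Theorem 2: Risk of the rank statistic

We may assume $r\le d$. Steps 1–5 prove the bound for $\hat H$, and Step 6 treats $\hat H_X$ and $\hat H_Y$.

Both $\hat H$ and $H(c)$ lie in $[0,\ln b]$. It therefore suffices to bound the error of the untruncated sum in Equation (5) outside events of probability $O(n^{-2})$. That sum has at most $\ell$ terms, each with $m\le C\ln n$.

By Equation (3), $|G_m|\le C\rho^{-m/2}$ in the Bernstein ellipse of parameter $\sqrt\rho$. For each fixed $K$ and all $k\ge0$, we then have
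$$
\|G_m\|_{C^K[a,b]}\le\ell\rho^{-m},\qquad |G_m^{(k)}(x)|\le\rho^{-m/2}C^{k+1}k!\,. \tag{12}
$$
The second bound is Cauchy's estimate, and it holds on a fixed neighbourhood of $[a,b]$.

**Step 1: Cell sizes.** For a given box and degree, put $\lambda=nw/(NT)^d$. Equations (4) and (6) give
$$
\lambda\ge c_0(\delta_m/w_*)^\beta(w/\delta_m)^{1/4}. \tag{13}
$$
In particular $\lambda\ge n^{-o(1)}$. Also $nw\ge n\delta\ge n^{1/2-o(1)}$ and $NT=(nw/\lambda)^{1/d}$. Finally, $NT\le4\delta^{-1/r-\tau}$ and $(1+r\tau)/(r+d)<1/d$. These facts imply
$$
NT/(nw)\le n^{-1/5},\qquad NT\le n^{1/2-c_0}. \tag{14}
$$

We work in the uniform scale. Let $\zeta(v)$ be the actual position of the nominal cut point $v$, with $\zeta(0)=0$ and $\zeta(1)=1$. By Bernstein's inequality and a union bound, with probability $1-O(n^{-2})$,
$$
|\zeta(v')-\zeta(v)-(v'-v)|\le C\sqrt{(v'-v)(\ln n)/n}+C(\ln n)/n \tag{15}
$$
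for all $v<v'$ and all coordinates. Condition on such a first sample.

Since $w_l\ge w$, Equation (14) shows that every cell side is $1+o(1)$ times its nominal length. Each actual box $B$ lies, up to reflections, in $\prod_l[w_l/2,3w_l]$.

The part of the cube not covered by the boxes in use lies in $2d$ slabs of width $O(\delta)$ and at most $\ell$ boxes of volume $O(\delta)$. It contributes at most $\ell\delta$ to $H(c)$. Within a box in use, the omitted degrees satisfy $w\rho^{-m}<\delta$, so together they contribute $O(\delta)$.

**Step 2: Discretization.** Let $c_Q$ be the mean of $c$ over $Q$, and let $S_i(G)=\sum_Q|Q|\,G(c_Q)$. We claim that, for a fixed $K$ depending only on $d$,
$$
\Big|\sum_i\alpha_iS_i(G)-\int_BG(c)\Big|\le\ell\,\|G\|_{C^K[a,b]}\Big(T^{-r}+wN^{-2d}+N^{-1}\sqrt{wT/n}\Big). \tag{16}
$$

All $2d$ grids refine a coarse grid of $T^d$ cells. Let $\Pi$ be the $L^2$ projection onto functions that are polynomials of degree below $d$ on each coarse cell.

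The Bramble–Hilbert lemma [18] states that, on a grid with sides of order $1/T$, this projection has $L^2$ error at most $CT^{-d}$ times the $H^d$ norm. In the coordinates of Lemma 1, it follows that $\|(I-\Pi)\mathcal Uf\|_2$ is bounded both by $\ell\|f\|_2$ and by $\ell T^{-d}\|f\|_{H^d}$. Apply the first bound to the part of $g$ with frequencies $|\boldsymbol t|>T$, and the second to the rest. This gives
$$
\int_B|c-\Pi c|\le\ell T^{-r}.
$$

Extend $G$ to $\mathbb R$ with a comparable $C^K$ norm, and normalize that norm to $1$. Replacing $c$ by $\Pi c$ changes the left side of Equation (16) by at most $\ell T^{-r}$.

Rescale one coarse cell to $[0,1]^d$. There $P=\Pi c$ is a polynomial with bounded coefficients, because $c\le b$. For the rectangle with centre $\boldsymbol x$ and side lengths $\boldsymbol h$, let
$$
D(\boldsymbol x,\boldsymbol h)=G(\text{mean of }P)-\text{mean of }G(P).
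$$
Write each mean as an integral over the points $(x_l+h_ly_l)_l$ with $\boldsymbol y\in[-\frac12,\frac12]^d$. This shows that $D$ has bounded derivatives up to order $K$, is even in each $h_l$, and vanishes at $\boldsymbol h=0$. Hence $D=O(|\boldsymbol h|^2)$ and $\nabla D=O(|\boldsymbol h|)$. The error of the $i$th grid on this coarse cell is $\sum_Q|Q|D(\boldsymbol x_Q,\boldsymbol h_Q)$.

Suppose first that the grid is regular, with mesh $h=1/(iN)$. Expand $D$ in $h$ by Taylor's formula, and apply the Euler–Maclaurin formula to the resulting midpoint sums. For $K$ large enough, the error equals
$$
\sum_{k=1}^{2d-1}e_kh^k+O(h^{2d}),
$$
with $e_k$ independent of $h$. The weights $\alpha_i$ cancel the polynomial part and leave $O(N^{-2d})$.

By Equation (15), the actual cut points in the rescaled cell lie within $s=\ell\sqrt{T/(nw)}$ of the regular ones, and all sides remain of order $h$. Moving the cut points changes each $|Q|$ by $O(h^{d-1}s)$ and each value of $D$ by $O(hs)$. The total change is $O(hs)$. Summing over the coarse cells, whose total volume is $O(w)$, proves Equation (16).

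Now take $G=G_m$. By Equation (4), both $T^{-r}$ and $wN^{-2d}$ are at most $\delta_m$, and $\rho^{-m}\delta_m=\delta$. For the last term, $\tau<1/2$ and $\delta_m\ge\delta$ give
$$
\rho^{-m}N^{-1}\sqrt{wT/n}\le Cn^{-1/2}\,\delta\,\delta_m^{\tau-1/(2r)-1}\le Cn^{-1/2}\delta^{\tau-1/(2r)}\le C\delta .
$$
The final inequality holds because $\delta=n^{-r/(r+d)+o(1)}$ and $r+1-2r\tau\le d-\frac12$. By Equation (12), the total discretization error is at most $\ell\delta$.

**Step 3: Estimated cell volumes.** If $Q$ has sides $I_1,\dots,I_d$, write $\hat\mu_Q=|Q|\prod_l(1+\omega_{l,I_l})$. For a fixed grid and coordinate $l$, the variables $\omega_{l,I}$ are independent and centred, with variance $O\{NT/(nw_l)\}$. With probability $1-O(n^{-2})$ they all satisfy
$$
|\omega_{l,I}|\le\ell\sqrt{NT/(nw)}=o(1).
$$
We restrict attention to this event.

Given the second sample, the mean of $\hat S_i(G_m)$ is $\sum_Q\hat\mu_QG_m(|Q|c_Q/\hat\mu_Q)$. By Taylor's formula and Equation (12), this equals
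$$
S_i(G_m)+\sum_l\sum_I\omega_{l,I}\sum_{Q:\,I_l=I}|Q|\{G_m(c_Q)-c_QG_m'(c_Q)\}+O(\ell NT/n).
$$
Each inner sum is $O\{\rho^{-m/2}w/(NT)\}$. The linear term therefore has second moment at most
$$
C\rho^{-m}\sum_l\frac{w^2}{nw_l}\le C\rho^{-m}\frac wn .
$$
The sum of $\rho^{-m/2}\sqrt w$ over all degrees and all boxes is bounded. By Minkowski's inequality, the linear terms contribute $O(n^{-1/2})$ in total. By Equation (14), the remainders contribute $o(n^{-1/2})$.

**Step 4: Variance from the third sample.** Let $K_Q$ be Poisson with mean $\nu x$. Then
$$
\mathbb E\{(1+s/\nu)^{K_Q}(1+t/\nu)^{K_Q}\}=\exp\{x(s+t)+xst/\nu\}.
$$
Comparing coefficients shows that the falling factorial estimator of a polynomial $G(x)$ has variance $\sum_{k\ge1}G^{(k)}(x)^2x^k/(k!\,\nu^k)$.

In our case $\nu=n\hat\mu_Q$ is of order $\lambda$, the counts are independent across cells, and $\sum_Q\hat\mu_Q^2\le Cw\lambda/n$. By Equation (12), the conditional variance $\mathcal V$ of $\hat S_i(G_m)$ satisfies
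$$
\mathcal V\le C\rho^{-m}\frac{w\lambda}n\sum_{k=1}^m\Big(\frac{C_3k}\lambda\Big)^k. \tag{17}
$$
If $\lambda\ge2C_3m$, then $\mathcal V\le C\rho^{-m}w/n$. As in Step 3, all such terms together contribute $O(n^{-1/2})$.

**Step 5: Sparse cells.** Suppose that $\lambda<2C_3m$. Put
$$
y=\ln(w_*/\delta)=\kappa\sqrt{\ln n}-A\ln\ln n .
$$
For large $n$ we have $0\le y\le\kappa\sqrt{\ln n}$, so the constants in this step do not depend on $A$.

Since $\lambda\le C\ln n$ and $w\ge\delta_m\ge\delta$, Equation (13) forces
$$
m\le C\sqrt{\ln n},\qquad w\le w_*e^{C\sqrt{\ln n}}.
$$
It also gives
$$
m\ln(1/\lambda)\le\beta m(y-m\ln\rho)+Cm\le\frac{\beta y^2}{4\ln\rho}+Cm .
$$
Equation (17) yields $\mathcal V\le C(w/n)\,m^2(2C_3m/\lambda)^m$. As $w_*/n=w_*^2e^{-\Lambda}$, we obtain
$$
\mathcal V\le w_*^2\exp\Big\{\frac{\beta y^2}{4\ln\rho}-\Lambda+C\sqrt{\ln n}\,\ln\ln n\Big\}.
$$

Now $y^2\le\kappa^2\ln n-A\kappa\sqrt{\ln n}\,\ln\ln n$. By the last identity in Equation (6), the terms of order $\ln n$ cancel. For $A$ large enough,
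$$
\mathcal V\le w_*^2\exp(-\sqrt{\ln n}\,\ln\ln n)\le\varepsilon_n^2 .
$$
These terms contribute at most $\ell\varepsilon_n$. Together, Steps 1–5 give
$$
[\mathbb E\{\hat H-H(c)\}^2]^{1/2}\le Cn^{-1/2}+\ell\varepsilon_n. \tag{18}
$$

**Step 6: The marginal terms.** If $p=1$, then $H(c_X)=0$. Otherwise $a\le c_X\le b$, and we need a Sobolev bound for $g_X(\boldsymbol x)=\int g(\boldsymbol x,\boldsymbol y)\,d\boldsymbol y$.

Let $\chi_{\boldsymbol k}(\boldsymbol y)$, $\boldsymbol k\in\mathbb Z^q$, be a partition of unity made of translates of one smooth, compactly supported function. Then $\|\chi_{\boldsymbol k}g\|_{H^r}\le C$. Since $g\le b\gamma_d$, we also have $\|\chi_{\boldsymbol k}g\|_2\le Ce^{-|\boldsymbol k|^2/4}$. As $r_X<r$, interpolation gives
$$
\|\chi_{\boldsymbol k}g\|_{H^{r_X}}\le Ce^{-c_0|\boldsymbol k|^2}.
$$
By the Cauchy–Schwarz inequality, integration over a $\boldsymbol y$-set of bounded volume is a bounded map from $H^{r_X}(\mathbb R^d)$ to $H^{r_X}(\mathbb R^p)$. Summing over $\boldsymbol k$ gives $\|g_X\|_{H^{r_X}}\le C$.

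Equation (18) therefore applies in dimension $p$ with smoothness $r_X$. If $r_X=p$, the error of $\hat H_X$ is $O(n^{-1/2})$. Otherwise $r_X/(r_X+p)>r/(r+d)$, and the error is $O(n^{-1/2}+\varepsilon_n)$. The same holds for $\hat H_Y$, and Equation (1) completes the proof. ∎

### 6.3. Proof of Theorem 3: Bias of leave-one-out plug-in estimators

Since $\hat c_{-j}$ is independent of $\boldsymbol U_j$, and the Kullback–Leibler divergence dominates the squared Hellinger distance,
$$
MI-\mathbb EM_n=\frac1n\sum_j\mathbb E\int c\ln\frac c{\hat c_{-j}}\ge\frac1n\sum_j\mathbb E\int\big(\sqrt c-\sqrt{\hat c_{-j}}\big)^2 .
$$

Use the family in Equation (7) with $w=w_*(\ln n)^{-C_2}$, so that $\lambda\le1$ by Equation (9). Let the $V_Q$ be independent and uniform on $\{a,b\}$.

A given cell is empty with probability at least $1/4$. On that event, $V_Q$ is still uniform given the data. The two possible versions of $\sqrt{c_V}$ on $Q$ are at squared $L^2$ distance at least $c_0|Q|$, so the average loss on $Q$ is at least a constant times $|Q|$. Summing over the cells shows that the average of $MI-\mathbb EM_n$ over the prior is at least $c_0w\ge w_*/\ell$. ∎
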